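\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,bm}

\title{Convergence of Expectation Propagation with Spike-and-slab Priors without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Expectation propagation (EP) need not converge in sparse linear regression.
For spike-and-slab priors, Hern\'andez-Lobato and Hern\'andez-Lobato designed a constrained
double loop variant, PC-EP, and showed that it descends on an energy which is bounded from below.
Their argument rests on strong Lagrangian duality and on separate estimates of three partition functions.
We give a simpler proof. The moments used by PC-EP are the componentwise minimum of two
moment vectors, and this reduces the descent property to Jensen's inequality.
The lower bound follows from one change of variables, which also improves its constant.
\end{abstract}

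\section{Introduction}

Bayesian posteriors can rarely be integrated exactly, so they are often replaced by simpler distributions.
Expectation propagation (EP) selects such a distribution by matching moments \cite{minka}.
Its solutions are stationary points of an energy \cite{energy}, but its updates may increase this energy and may oscillate.
Double loop algorithms remove this defect by solving an inner optimization problem before each update \cite{hz,ow}.

We consider the provably convergent EP algorithm (PC-EP) of Hern\'andez-Lobato and Hern\'andez-Lobato \cite{hl}
for linear regression with spike-and-slab priors. It adds lower limits on the precision parameters to the
algorithm of Opper and Winther \cite{ow}. The main theorem of \cite{hl} says that the resulting energy is bounded from below
and never increases along the iterations, so that its values converge.
The proof of descent introduces four vectors of multipliers, closes the duality gap with Slater's condition,
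compares Lagrangians, and then recovers the implemented update from the Karush--Kuhn--Tucker conditions.

Other arguments are known when the lower limits are absent. Heskes and Zoeter \cite{hz} and Hasenclever et al.\ \cite{snep}
bound a free energy written in terms of distributions or moments, and reach the algorithm through a dual problem.
The shortest earlier route that we know combines the joint concavity noted by Seeger and Nickisch \cite{sn}
with the concave-convex procedure \cite{cccp}: a partial maximum of a concave function is concave, so it lies below its tangents.
In PC-EP the inner maximizer can lie on a boundary that moves with the outer parameters.
That route therefore needs a further step, normally done with multipliers, to identify the tangent with the update.
In \cite{ow,sn} the lower bound on the energy is an assumption.

Our proof starts from the update itself. A derivative in one variable shows that all the cases in the update rule
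of \cite{hl} amount to a single one: \emph{take the smaller of the two moments}.
Descent is then a one-line inequality for each of two partition functions.
No multiplier, duality theorem or envelope theorem is involved, and we need no concavity or differentiability of the inner optimal value.
Two ingredients are borrowed. The use of Jensen's inequality is the one familiar from the EM algorithm \cite{dlr},
whose resemblance to double loop EP is pointed out in \cite{snep}.
The idea of bounding the energy by dividing its parameters in a fixed proportion is from \cite{hl}.

\section{The Regression Model and its EP Approximation}

Let $\mathbf{X}\in\mathbb{R}^{n\times d}$ be a design matrix and $\mathbf{y}\in\mathbb{R}^n$ a vector of targets.
The coefficients $\mathbf{w}\in\mathbb{R}^d$ have likelihood and prior
\begin{equation}
\ell(\mathbf{w})=\mathcal{N}(\mathbf{y}|\mathbf{X}\mathbf{w},\sigma^2\mathbf{I})\,,\qquad
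P_0=\bigl[p_s\,\mathcal{N}(0,v_s)+(1-p_s)\,\delta_0\bigr]^{\otimes d}\,,
\end{equation}
where $\sigma^2,v_s>0$ and $p_s\in[0,1]$. In particular, $\ell\le B:=(2\pi\sigma^2)^{-n/2}$.

EP works with Gaussian factors $e^{v\cdot\phi(\mathbf{w})}$, where
\[
\phi(\mathbf{w})=\bigl(w_1,\ldots,w_d,\,-\tfrac12w_1^2,\ldots,-\tfrac12w_d^2\bigr)\,,\qquad
v=(\mathbf{v}_1,\mathbf{v}_2)\in\mathbb{R}^{2d}\,.
\]
The entries $v_{2i}$ of $\mathbf{v}_2$ are the \emph{precisions}. The index $i$ runs over the $d$ coefficients,
and the index $k$ over all $2d$ components. In the notation of \cite{hl}, the three partition functions are
\begin{equation}
Z(\tilde v)=\int e^{\tilde v\cdot\phi}\,\ell\,d\mathbf{w}\,,\qquad
\hat Z(\hat v)=\int e^{\hat v\cdot\phi}\,dP_0\,,\qquad
\tilde Z(v)=\int e^{v\cdot\phi}\,d\mathbf{w}\,.
\end{equation}
The first normalizes the Gaussian posterior approximation $\mathcal{Q}\propto e^{\tilde v\cdot\phi}\ell$,
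and the second normalizes the tilted prior $\mathcal{P}\propto e^{\hat v\cdot\phi}P_0$.
For positive precisions the integrals are finite and can be differentiated under the integral sign. This gives the moment vectors
\begin{equation}
\tilde m:=\mathbb{E}_{\mathcal{Q}}[\phi]=\nabla\log Z(\tilde v)\,,\qquad
\hat m:=\mathbb{E}_{\mathcal{P}}[\phi]=\nabla\log\hat Z(\hat v)\,.
\label{eq:moments}
\end{equation}

\section{Convergence of PC-EP}

Fix $\varepsilon>0$. Call $v$ \emph{admissible} if all its precisions are at least $3\varepsilon$.
A \emph{split} of $v$ is a pair $(\hat v,\tilde v)$ with $\hat v+\tilde v=v$ whose precisions are all at least $\varepsilon$.
These are the constraints of \cite{hl}. The energy is
\begin{equation}
E(v,\hat v,\tilde v)=\log\tilde Z(v)-\log\hat Z(\hat v)-\log Z(\tilde v)\,,\qquad
E(v)=\max_{\text{splits of }v}E(v,\hat v,\tilde v)\,.
\label{eq:energy}
\end{equation}
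We prove the following theorem. \emph{Every admissible $v$ satisfies
\begin{equation}
E(v)\ \ge\ \frac n2\log(2\pi\sigma^2)-\frac d2\log\frac32\,.
\label{eq:bound}
\end{equation}
From any admissible starting point, the iterates $v^{(t)}$ of PC-EP are well defined and satisfy
\begin{equation}
E(v^{(t+1)})\ \le\ E(v^{(t)})\,,
\label{eq:descent}
\end{equation}
with equality only if $v^{(t+1)}=v^{(t)}$. Hence $E(v^{(t)})$ converges to a finite limit.}

The bound in \cite{hl} has $\log2$ in place of $\log\frac32$, so it follows from (\ref{eq:bound}).
Sections \ref{sec:bound} and \ref{sec:descent} prove the two inequalities.
Section \ref{sec:solve} makes the routine check that the optima in the algorithm are attained.

\subsection{Lower Bound by Rescaling}\label{sec:bound}

Complete the square to write $e^{v\cdot\phi}=Ch$, where $C>0$ is a constant and
$h(\mathbf{w})=\exp\{-\frac12\sum_iv_{2i}(w_i-c_i)^2\}\le1$ for some $\mathbf{c}\in\mathbb{R}^d$.
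The pair $(v/3,2v/3)$ is a split of $v$, and $C$ cancels from its energy. Therefore
\begin{equation}
e^{-E(v)}\ \le\ \frac{\int h^{1/3}\,dP_0\,\int h^{2/3}\,\ell\,d\mathbf{w}}{\int h\,d\mathbf{w}}
\ \le\ B\,\frac{\int h^{2/3}\,d\mathbf{w}}{\int h\,d\mathbf{w}}
\ =\ B\Bigl(\frac32\Bigr)^{d/2}.
\end{equation}
The last step holds because $h^{2/3}$ is $h$ stretched about $\mathbf{c}$ by the factor $\sqrt{3/2}$. This proves (\ref{eq:bound}).

\subsection{Descent by Jensen's Inequality}\label{sec:descent}

We recall one iteration of PC-EP, starting from $v=v^{(t)}$.
The first step finds a split $(\hat v,\tilde v)$ that attains the maximum in (\ref{eq:energy}) and computes its moments (\ref{eq:moments}).
Call a component of $\hat v$ or $\tilde v$ \emph{blocked} if it is a precision equal to $\varepsilon$, and \emph{free} otherwise.
Since $v$ is admissible, at least one of $\hat v_k$ and $\tilde v_k$ is free. The algorithm reads each moment from a free side:
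\begin{equation}
m_k=\hat m_k\ \text{ if $\hat v_k$ is free}\,,\qquad m_k=\tilde m_k\ \text{ if $\tilde v_k$ is free}\,.
\label{eq:rule}
\end{equation}
The vector $-m$ is called $\lambda^\star$ in \cite{hl}. The second step takes $v^{(t+1)}$ to be the unique admissible minimizer of
\begin{equation}
G(u)=\log\tilde Z(u)-m\cdot u\,.
\end{equation}

To prove descent, suppose first that $\hat v_k$ is free. Moving a small amount $\eta>0$ from $\hat v_k$ to $\tilde v_k$ gives another split
and, by (\ref{eq:moments}), changes the energy by $\eta(\hat m_k-\tilde m_k)+o(\eta)$.
The split was optimal, so $\hat m_k\le\tilde m_k$. Symmetrically, $\tilde m_k\le\hat m_k$ if $\tilde v_k$ is free.
Thus the two cases of (\ref{eq:rule}) agree when both apply, and
\begin{equation}
m_k=\min(\hat m_k,\tilde m_k)\quad\text{for every }k\,.
\label{eq:min}
\end{equation}

Now let $(\hat u,\tilde u)$ be an optimal split of $u=v^{(t+1)}$. Then
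\begin{equation}
\log\frac{\hat Z(\hat u)}{\hat Z(\hat v)}
=\log\mathbb{E}_{\mathcal{P}}\bigl[e^{(\hat u-\hat v)\cdot\phi}\bigr]
\ \ge\ (\hat u-\hat v)\cdot\hat m\ \ge\ (\hat u-\hat v)\cdot m\,.
\label{eq:jensen}
\end{equation}
The first inequality is Jensen's. The second holds term by term: if $\hat v_k$ is free then $\hat m_k=m_k$,
and if it is blocked then $\hat u_k\ge\varepsilon=\hat v_k$ and $\hat m_k\ge m_k$.
The same line with $\mathcal{Q}$ in place of $\mathcal{P}$ gives $\log[Z(\tilde u)/Z(\tilde v)]\ge(\tilde u-\tilde v)\cdot m$.
Adding the two,
\begin{equation}
E(v)-E(u)\ \ge\ \log\tilde Z(v)-\log\tilde Z(u)+(u-v)\cdot m\ =\ G(v)-G(u)\ \ge\ 0\,.
\end{equation}
Since $u$ is the unique admissible minimizer of $G$, the last inequality is strict unless $u=v$. This proves (\ref{eq:descent}).

\subsection{Solvability of the Two Steps}\label{sec:solve}

In the first step, a split is determined by $\tilde v$, and its precisions range over a compact box.
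On this box $\log\hat Z(\hat v)\ge\hat v\cdot\mathbb{E}_{P_0}[\phi]=-\frac12p_sv_s\sum_i\hat v_{2i}$ is bounded from below. Also,
\[
\log Z(\tilde v)=\tfrac12\mathbf{b}^{\mathrm T}\mathbf{A}^{-1}\mathbf{b}-\tfrac12\log\det\mathbf{A}+\text{const}\,,
\]
where $\mathbf{b}=\tilde{\mathbf{v}}_1+\sigma^{-2}\mathbf{X}^{\mathrm T}\mathbf{y}$ and
$\mathbf{A}=\sigma^{-2}\mathbf{X}^{\mathrm T}\mathbf{X}+\mathrm{diag}(\tilde{\mathbf{v}}_2)$
ranges over a compact set of positive definite matrices.
So $E(v,\hat v,\tilde v)\to-\infty$ uniformly as $\|\tilde{\mathbf{v}}_1\|\to\infty$, and the maximum is attained by continuity.

For the second step, note that the components of $\hat{\mathbf{v}}_1$ and $\tilde{\mathbf{v}}_1$ are always free.
Hence $w_i$ has the same mean $m_{1i}$ under $\mathcal{P}$ and $\mathcal{Q}$, and (\ref{eq:min}) gives
\[
s_i:=-2m_{2i}-m_{1i}^2=\max\bigl(\mathrm{Var}_{\mathcal{P}}[w_i],\mathrm{Var}_{\mathcal{Q}}[w_i]\bigr)>0\,.
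\]
Completing the square,
\[
G(u)=\frac12\sum_{i=1}^d\Bigl[\frac{(u_{1i}-m_{1i}u_{2i})^2}{u_{2i}}+s_iu_{2i}-\log u_{2i}+\log2\pi\Bigr]\,,
\]
whose unique admissible minimizer is
\begin{equation}
u_{2i}=\max(3\varepsilon,1/s_i)\,,\qquad u_{1i}=m_{1i}u_{2i}\,.
\label{eq:update}
\end{equation}
This is the update of \cite{hl}. In words, PC-EP keeps the common mean and the larger of the two variances, capped at $1/(3\varepsilon)$.
The proof of the theorem is complete.

\section{Remarks}

The proof above uses nothing from this section.

\paragraph{The multipliers.}
In \cite{hl}, $\lambda^\star$ is introduced as the solution of a dual problem and is then computed by the rule (\ref{eq:rule}).
The two descriptions can be matched without a duality theorem. The dual problem is to minimize
$\sup_{\hat u,\tilde u}\mathcal{L}$ over $\lambda\in\mathbb{R}^{2d}$ and $\bm\mu_1,\bm\mu_2\preceq\mathbf{0}$, where
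\[
\mathcal{L}=E(v,\hat u,\tilde u)+\lambda\cdot(v-\hat u-\tilde u)
+\bm\mu_1\cdot(\varepsilon\mathbf{1}-\hat{\mathbf{u}}_2)+\bm\mu_2\cdot(\varepsilon\mathbf{1}-\tilde{\mathbf{u}}_2)\,.
\]
For all such multipliers, $\mathcal{L}\ge E(v)$ at $(\hat v,\tilde v)$.
The choice $\lambda=-m$, $\bm\mu_1=\mathbf{m}_2-\hat{\mathbf{m}}_2$, $\bm\mu_2=\mathbf{m}_2-\tilde{\mathbf{m}}_2$ gives
\[
\mathcal{L}=E(v,\hat u,\tilde u)+(\hat u-\hat v)\cdot\hat m+(\tilde u-\tilde v)\cdot\tilde m\ \le\ E(v)
\]
for all $\hat u$ and $\tilde u$, by Jensen's inequality as in (\ref{eq:jensen}). This choice is therefore optimal.
Moreover, for any optimal multipliers, $\mathcal{L}$ attains its maximum $E(v)$ at $(\hat v,\tilde v)$.
This forces $\bm\mu_1$ and $\bm\mu_2$ to vanish on the free precisions of $\hat v$ and $\tilde v$, respectively.
Differentiating along a free component then gives $\lambda_k=-m_k$.

\paragraph{The solutions of regular EP.}
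We recall the standard link with EP \cite{energy,ow}. With $v=\hat v+\tilde v$, the gradient of $E(v,\hat v,\tilde v)$ in $(\hat v,\tilde v)$
vanishes exactly when
\[
\nabla\log\tilde Z(v)=\tilde m=\hat m\,.
\]
The first equality says that $v$ parametrizes the marginals of $\mathcal{Q}$, so that $\hat v$ parametrizes the cavity distributions.
The second is then the moment matching condition that defines an EP solution.
At an iterate of PC-EP with no active constraint, the second equality holds by (\ref{eq:rule}) and (\ref{eq:min}),
and the first is equivalent to $v^{(t+1)}=v^{(t)}$ by (\ref{eq:update}).
At such an iterate the energy therefore decreases strictly unless an EP solution has been reached.

\paragraph{The constant.}
Take $\mathbf{X}=\mathbf{0}$, $\mathbf{y}=\mathbf{0}$ and $v=(\mathbf{0},3\varepsilon\mathbf{1})$.
Every split has $\tilde v_{2i}\le2\varepsilon$, so $Z(\tilde v)\ge B(3/2)^{d/2}\tilde Z(v)$, while the spike gives $\hat Z(\hat v)\ge(1-p_s)^d$.
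Thus $E(v)$ exceeds the right side of (\ref{eq:bound}) by at most $-d\log(1-p_s)$, which tends to zero with $p_s$.
No bound that depends only on $n$, $d$ and $\sigma^2$ can improve on (\ref{eq:bound}).

\section{Conclusions}

The constraints in PC-EP have a simple effect: where two moments cannot be matched, the algorithm uses the smaller one,
which corresponds to the larger variance. With this description, Jensen's inequality shows that each iteration descends,
and a rescaling gives the best lower bound that is uniform over the data and the prior.
As in \cite{hl}, the theorem concerns exact solutions of the two steps and the convergence of the energy values.
It does not assert that the parameters converge or that the limit is a global minimum.

\begin{thebibliography}{9}

\bibitem{minka}
T.~Minka. Expectation propagation for approximate Bayesian inference.
In \emph{Uncertainty in Artificial Intelligence}, pages 362--369, 2001.

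\bibitem{energy}
T.~Minka. The EP energy function and minimization schemes. Technical report, MIT Media Lab, 2001.

\bibitem{hz}
T.~Heskes and O.~Zoeter. Expectation propagation for approximate inference in dynamic Bayesian networks.
In \emph{Uncertainty in Artificial Intelligence}, 2002. arXiv:1301.0572.

\bibitem{ow}
M.~Opper and O.~Winther. Expectation consistent approximate inference.
\emph{Journal of Machine Learning Research}, 6:2177--2204, 2005.

\bibitem{hl}
J.~M. Hern\'andez-Lobato and D.~Hern\'andez-Lobato.
Convergent expectation propagation in linear models with spike-and-slab priors. arXiv:1112.2289, 2011.

\bibitem{snep}
L.~Hasenclever, S.~Webb, T.~Lienart, S.~Vollmer, B.~Lakshminarayanan, C.~Blundell, and Y.~W. Teh.
Distributed Bayesian learning with stochastic natural gradient expectation propagation and the posterior server.
\emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1512.09327.

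\bibitem{sn}
M.~W. Seeger and H.~Nickisch. Fast convergent algorithms for expectation propagation approximate Bayesian inference.
In \emph{Artificial Intelligence and Statistics}, 2011. arXiv:1012.3584.

\bibitem{cccp}
A.~L. Yuille and A.~Rangarajan. The concave-convex procedure. \emph{Neural Computation}, 15:915--936, 2003.

\bibitem{dlr}
A.~P. Dempster, N.~M. Laird, and D.~B. Rubin. Maximum likelihood from incomplete data via the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series B}, 39:1--38, 1977.

\end{thebibliography}

\end{document}
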